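# A Short Proof of Consistency for the Bootstrapped Errors of Compact Spherical Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the bootstrap consistency theorem of Maitra, Melnykov and Lahiri. The theorem assumes independent errors with a common spherically symmetric density, and a clustering whose center errors and misclassified fraction vanish almost surely. It concludes that the distribution of the resampled errors converges almost surely to that of the true errors, uniformly over convex sets. The new proof replaces the Glivenko–Cantelli theorem for convex sets and the uniform estimate for convex boundaries by one elementary inequality. Its main geometric input is that a line meets a convex set in an interval. The companion theorem, that the naïve bootstrap fails when too few groups are fitted to well-separated planar discs, is proved by a pigeonhole argument with no assumption on the clustering algorithm.

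**Keywords:** bootstrap, clustering, convex sets, Prohorov metric, smoothing inequality, spherical symmetry

## 1. INTRODUCTION

Allowing more groups generally improves the fit of a clustering, so a reference distribution is needed to judge whether an improvement is more than chance. Parametric resampling provides one (McLachlan, 1987; Liu et al., 2008). Maitra, Melnykov and Lahiri (2012), henceforth MML, proposed a nonparametric alternative for spherical clusters, which keeps the lengths of the fitted residuals and gives them new, uniformly distributed directions. Their main result, Theorem 5.2, states that this scheme recovers the error distribution uniformly over convex sets, provided that the clustering is consistent. Their Theorem 5.1 shows that ordinary resampling of residuals can fail.

The proof of Theorem 5.2 in MML places each convex set between an inner and an outer parallel set and then cites two substantial results. One is the Glivenko–Cantelli theorem for convex sets (Elker et al., 1979). The other says that thin neighborhoods of convex boundaries have uniformly small probability (Bhattacharya and Rao, 2010). One could instead prove weak convergence and cite the theorem of Ranga Rao (1962) that weak convergence to an absolutely continuous law is uniform over convex sets, but that theorem contains the same difficulty. The usual proofs of such results truncate to a bounded region and then control the boundaries of all convex sets at once. They do so by compactness in the Hausdorff metric (Billingsley and Topsøe, 1967; see also Cuevas et al., 2012) or by counting the grid cells that a boundary can meet (Devroye et al., 1996).

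In this paper, we give a proof that never examines the boundary of a convex set. The indicator of a convex set is a signed sum of three indicators of convex sets, each monotone in a prescribed direction. This lets us smooth a distribution in that direction at the cost of a factor of three, with no additive error. After smoothing along every coordinate we are comparing densities, and Scheffé's lemma applies. No parallel sets, grids, selection theorem or uniform law of large numbers are needed.

Several ingredients are classical. The three-term identity is an instance of the valuation property of Minkowski addition (see Barvinok, 2002). Convex and monotone sets are treated side by side by Steele (1978) and Devroye et al. (1996). Smoothing inequalities with a boundary term are standard (Bhattacharya and Rao, 2010), as is the $L^1$ convergence of smoothed empirical measures (Devroye and Györfi, 1985; see also Hore and Barber, 2026). Our weak convergence step follows Varadarajan (1958). The contribution is inequality (B.2) below and the proof that it yields; we know of no earlier appearance of either.

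Section 2 describes the setting and the textbook facts that we use. Section 3 states the two theorems and relates them to those of MML, and Section 4 concludes. The proofs are in the appendices. Appendix B proves the main theorem and does not depend on Appendix A.

## 2. METHODOLOGY

### 2.1 Background and Preliminaries

Let $X_1,\ldots,X_n$ be observations in $\mathbb R^p$ from $K_0$ groups, with
$$X_i=\mu_{j(i)}+\epsilon_i .$$
Here $j(i)$ is the nonrandom true label of the $i$th observation. Group $j$ has $n_j$ members, and we assume throughout that $n_j/n\to\pi_j^0>0$.

A $K$-cluster solution consists of centers $\hat\mu_1,\ldots,\hat\mu_K$ and labels $k(i)\in\{1,\ldots,K\}$, computed from the data. Its residuals and cross-classification proportions are
$$\hat\epsilon_i=X_i-\hat\mu_{k(i)},\qquad \hat\pi_{j,k}=n^{-1}\#\{i: j(i)=j,\ k(i)=k\}.$$
We write $I_A$ for the indicator of a set $A$, and $\mathcal C$ for the class of convex Borel subsets of $\mathbb R^p$.

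### 2.2 The resampling distributions

The naïve bootstrap draws with replacement from the residuals. The modified bootstrap of MML uses
$$\epsilon_i^*=\|\hat\epsilon_{\ell_i}\|\,W_i,\qquad i=1,\ldots,n,$$
where the $W_i$ are independent, uniform on the unit sphere, and independent of the data. The permutation $(\ell_1,\ldots,\ell_n)$ is either nonrandom or independent of the data and the $W_i$. The permutation and the directions may be chosen afresh for each $n$. We omit the common scale estimate of MML, since it is divided out and then multiplied back.

The bootstrap probability $P_*(\epsilon_1^*\in C)$ has two readings in MML:
$$Q_n(C)=\frac1n\sum_{i=1}^n I_C(\epsilon_i^*),\qquad 
\bar Q_n(C)=\frac1n\sum_{i=1}^n P\big(\|\hat\epsilon_i\|W_1\in C\mid X_1,\ldots,X_n\big).$$
The first is the formula used in their Appendix B. The second is the conditional law of $\epsilon_1^*$ given the data when the permutation is uniformly random, as in their Section 2.3.1. We prove the theorem for both.

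### 2.3 Standard facts

Besides basic measure theory and weak convergence, we use the following.

1. **Hoeffding's (1963) inequality.** An average of $n$ independent variables with values in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-n\eta^2/2}$.
2. **Scheffé's (1947) lemma.** Probability densities that converge pointwise to a probability density converge to it in $L^1$.
3. **Continuity of translation.** If $g\in L^1(\mathbb R^p)$, then $\|g(\cdot-v)-g\|_1\to0$ as $v\to0$.

We also use the familiar representation of spherical laws (Cambanis et al., 1981): if $\epsilon$ is spherically symmetric and independent of $W_1$, then $\|\epsilon\|W_1$ has the law of $\epsilon$. Indeed, both have the law of $\Gamma\epsilon$, where $\Gamma$ is an independent, uniformly distributed orthogonal matrix.

## 3. CONSISTENCY RESULTS

### 3.1 Inconsistency of the naïve bootstrap

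Let $p=2$, and let $G$ be the uniform law on the unit circle. For a $K$-cluster solution, let $\hat G^{(K)}$ be the empirical law of the directions $\hat\epsilon_i/\|\hat\epsilon_i\|$, with a zero residual given any direction. The Prohorov distance $\rho(\hat G^{(K)},G)$ is the infimum of those $\delta>0$ for which $\hat G^{(K)}(A)\le G(A^\delta)+\delta$ for all closed $A$. Here $A^\delta$ is the $\delta$-neighborhood of $A$, in either chord or arc length.

**Theorem 3.1.** *Let $p=2$ and $1\le K<K_0$, and put $a=\min_j\pi_j^0$. Suppose that, for some $r>0$, we have $\|\epsilon_i\|\le r$ for all $i$ and*

*(C.1′) $\ \|\mu_j-\mu_{j'}\|\ge \pi r/(2a^2)$ whenever $j\ne j'$.*

*Then every sequence of $K$-cluster solutions satisfies*
$$\liminf_{n\to\infty}\rho(\hat G^{(K)},G)\ge\frac{a}{2K+4}.$$

*Proof.* Given in Appendix A.

Conditions (C.1) and (C.2) of MML give $\|\mu_j-\mu_{j'}\|\ge r+\Delta>\pi r/(2a^2)$, where $\Delta$ is their separation parameter. Their Theorem 5.1 therefore follows, with any $\delta_0\in(0,a/(2K+4))$. Neither uniformity of the errors on the disc nor their Condition (C.3) on the estimated groups is needed. In particular, the algorithm may split true clusters.

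### 3.2 Consistency of the modified bootstrap

We now take $K=K_0$. The following is Theorem 5.2 of MML, whose label we keep for the condition on the clustering.

**Theorem 3.2.** *Let the errors $\epsilon_i$ be independent, with a common law $Q$ that has a spherically symmetric density $g$. Suppose that the $K_0$-cluster solutions satisfy*

*(C.4) for every $j$, almost surely, (i) $\hat\mu_j\to\mu_j$ and (ii) $\hat\pi_{j,j}\to\pi_j^0$.*

*Then, almost surely as $n\to\infty$,*
$$\sup_{C\in\mathcal C}|Q_n(C)-Q(C)|\to0\qquad\text{and}\qquad \sup_{C\in\mathcal C}|\bar Q_n(C)-Q(C)|\to0 .$$

*Proof.* Given in Appendix B.

The density need not be bounded, continuous or of product form, and no moments are assumed. The restriction to Borel sets loses nothing. By the first paragraph of Step 2 of the proof, each supremum is unchanged if we admit all convex sets measurable for the completions of the two laws being compared.

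Spherical symmetry and (C.4) enter only in Step 1, which establishes weak convergence. Steps 2 and 3 apply to any limit law with a density. They therefore also give a complete proof of the absolutely continuous case of Ranga Rao's theorem.

## 4. CONCLUSION

We have reproved both theorems of MML by elementary arguments. For the main theorem, a directional smoothing inequality replaces the two results on convex sets cited in the original proof. For the naïve bootstrap, a pigeonhole argument replaces the calculation of an angular density, removes one hypothesis and gives an explicit constant.

Like the original, Theorem 3.2 concerns the distribution of the errors in fixed dimension. We make no claim about the bootstrap distribution of a test statistic computed after reclustering, which would need a separate analysis.

## APPENDIX A: PROOF OF THEOREM 3.1

Put $R=\pi r/(4a^2)$. Since $a\le1/K_0\le1/2$, we have $R>r$ and $Ka<1$. By (C.1′), the $K_0$ open discs of radius $R$ about the true centers are disjoint. There are only $K<K_0$ fitted centers, so some $\mu_j$ is at distance at least $R$ from all of them. The index $j$ may depend on $n$.

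Each residual from group $j$ lies within distance $r$ of one of the $K$ vectors $\mu_j-\hat\mu_k$. Its angle with that vector is at most
$$\arcsin(r/R)\le \pi r/(2R)=2a^2.$$
Thus a union $A$ of $K$ closed arcs, each of half-length $2a^2$, has $\hat G^{(K)}(A)\ge n_j/n$.

Let $\delta=a/(2K+4)$. Passing from $A$ to $A^\delta$ adds at most $\pi\delta/2$ to each half-length, so
$$G(A^\delta)+\delta\le\frac{2Ka^2}{\pi}+\frac{(K+2)\delta}{2}<\Big(\frac2\pi+\frac14\Big)a<0.9\,a .$$
For all large $n$ we have $\min_j n_j/n>0.9\,a$, and hence $\rho(\hat G^{(K)},G)\ge\delta$. ∎

## APPENDIX B: PROOF OF THEOREM 3.2

Let $\nu_n$ stand for either $Q_n$ or $\bar Q_n$.

**Step 1: Weak convergence.** By (C.4), the center error $d_n=\max_j\|\hat\mu_j-\mu_j\|$ and the misclassified fraction $m_n=1-\sum_j\hat\pi_{j,j}$ tend to zero almost surely.

Let $f$ be $L$-Lipschitz with $|f|\le1$. Put $\psi(t,w)=f(tw)$ in the case of $Q_n$, and $\psi(t,w)=Ef(tW_1)$ in the case of $\bar Q_n$. In both cases $\int f\,d\nu_n=n^{-1}\sum_i\psi(\|\hat\epsilon_{\ell_i}\|,W_i)$. A correctly classified observation has $\|\hat\epsilon_i-\epsilon_i\|\le d_n$, so
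$$\Big|\int f\,d\nu_n-\frac1n\sum_{i=1}^n\psi(\|\epsilon_{\ell_i}\|,W_i)\Big|\le Ld_n+2m_n. \tag{B.1}$$
Given the permutation, the summands in (B.1) are independent and lie in $[-1,1]$. By spherical symmetry, their mean is $\int f\,dQ$. Hoeffding's inequality and the Borel–Cantelli lemma now give $\int f\,d\nu_n\to\int f\,dQ$ almost surely.

Apply this to countably many such $f$ whose span is uniformly dense in the continuous functions of compact support. It follows that $\nu_n\to Q$ weakly, almost surely. Fix an outcome at which this holds. Since $Q$ has a density, $\nu_n(S)\to Q(S)$ for every cube $S$.

**Step 2: Smoothing in one direction.** For a random vector $Y$, put
$$D(Y)=\sup_{C\in\mathcal C}|P(Y\in C)-Q(C)|.$$
Compact convex sets suffice in this supremum. Indeed, $C$ contains a compact set carrying almost all of its mass under both laws, and the convex hull of that set is compact and lies in $C$.

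Let $U$ be uniform on $[0,1]$ and independent of $Y$. We claim that, for every nonzero $v\in\mathbb R^p$,
$$D(Y)\le3\max\{D(Y+Uv),\,D(Y-Uv)\}. \tag{B.2}$$
For a compact convex $C$, consider the closed convex sets
$$A_1=C+[0,\infty)v,\qquad A_2=C+(-\infty,0]v,\qquad A_3=C+\mathbb Rv .$$
A line $t\mapsto x+tv$ that misses $C$ misses all three. Otherwise it meets $C$ for $t$ in an interval $[\alpha,\beta]$, and meets $A_1,A_2,A_3$ for $t$ in $[\alpha,\infty)$, $(-\infty,\beta]$ and $\mathbb R$, respectively. Hence
$$I_C=I_{A_1}+I_{A_2}-I_{A_3}.$$
Along $v$, the three indicators on the right are nondecreasing, nonincreasing and constant, respectively. So for each $k$, the probability $P(Y\in A_k)$ lies between $P(Y-Uv\in A_k)$ and $P(Y+Uv\in A_k)$. It therefore differs from $Q(A_k)$ by at most the maximum in (B.2). Adding the three bounds proves the claim.

**Step 3: Smoothing in every coordinate.** Let $Y_n$ have law $\nu_n$, and let $U_1,\ldots,U_p$ be independent uniform variables on $[0,1]$, independent of $Y_n$. For $s\in\{-1,1\}^p$, the vector $V_s=(s_1U_1,\ldots,s_pU_p)$ is uniform on a unit cube $S_s$. Fix $h>0$. Applying (B.2) in turn to $h$ times each coordinate vector gives
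$$D(Y_n)\le3^p\max_s D(Y_n+hV_s)\le 3^p\max_s\|g_{n,s}-g\|_1,$$
where $g_{n,s}(x)=h^{-p}\nu_n(x-hS_s)$ is the density of $Y_n+hV_s$.

By Step 1, $g_{n,s}(x)$ converges for every $x$ to the probability density $h^{-p}Q(x-hS_s)=Eg(x-hV_s)$. By Scheffé's lemma, it also converges in $L^1$. Therefore
$$\limsup_{n\to\infty}D(Y_n)\le3^p\max_s\|Eg(\cdot-hV_s)-g\|_1\le3^p\sup_{\|v\|\le h\sqrt p}\|g(\cdot-v)-g\|_1 .$$
The right side tends to zero as $h\downarrow0$, which proves the theorem. ∎

*Remark.* For $\bar Q_n$ alone, Steps 2 and 3 can be shortened further. Let $F_n$ be the empirical distribution function of the $\|\hat\epsilon_i\|$, and let $F$ be the distribution function of $\|\epsilon_1\|$. For convex $C$ and a unit vector $w$, the set $\{t\ge0:tw\in C\}$ is an interval. Conditioning on $W_1=w$ therefore gives
$$\sup_{C\in\mathcal C}|\bar Q_n(C)-Q(C)|\le2\sup_t|F_n(t)-F(t)|.$$
By Step 1, $F_n\to F$ weakly, almost surely. The convergence is uniform because $F$ is continuous.

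## References

Barvinok, A. (2002), *A Course in Convexity*, Providence: American Mathematical Society.

Bhattacharya, R. N. and Rao, R. R. (2010), *Normal Approximation and Asymptotic Expansions*, Philadelphia: SIAM.

Billingsley, P. and Topsøe, F. (1967), "Uniformity in weak convergence," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 7, 1–16.

Cambanis, S., Huang, S., and Simons, G. (1981), "On the theory of elliptically contoured distributions," *Journal of Multivariate Analysis*, 11, 368–385.

Cuevas, A., Fraiman, R., and Pateiro-López, B. (2012), "On statistical properties of sets fulfilling rolling-type conditions," *Advances in Applied Probability*, 44, 311–329; arXiv:1105.6239.

Devroye, L. and Györfi, L. (1985), *Nonparametric Density Estimation: The $L_1$ View*, New York: Wiley.

Devroye, L., Györfi, L., and Lugosi, G. (1996), *A Probabilistic Theory of Pattern Recognition*, New York: Springer.

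Elker, J., Pollard, D., and Stute, W. (1979), "Glivenko–Cantelli theorems for classes of convex sets," *Advances in Applied Probability*, 11, 820–833.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Hore, R. and Barber, R. F. (2026), "Distribution-free certificate of similarity between distributions with blurred total variation distance," arXiv:2602.05862.

Liu, Y., Hayes, D. N., Nobel, A., and Marron, J. S. (2008), "Statistical significance of clustering for high-dimension, low-sample size data," *Journal of the American Statistical Association*, 103, 1281–1293.

Maitra, R., Melnykov, V., and Lahiri, S. N. (2012), "Bootstrapping for significance of compact clusters in multidimensional datasets," *Journal of the American Statistical Association*, 107, 378–392.

McLachlan, G. J. (1987), "On bootstrapping the likelihood ratio test statistic for the number of components in a normal mixture," *Applied Statistics*, 36, 318–324.

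Ranga Rao, R. (1962), "Relations between weak and uniform convergence of measures with applications," *Annals of Mathematical Statistics*, 33, 659–680.

Scheffé, H. (1947), "A useful convergence theorem for probability distributions," *Annals of Mathematical Statistics*, 18, 434–438.

Steele, J. M. (1978), "Empirical discrepancies and subadditive processes," *Annals of Probability*, 6, 118–127.

Varadarajan, V. S. (1958), "On the convergence of sample probability distributions," *Sankhyā*, 19, 23–26.
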